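\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\mass}{\operatorname{mass}}
\newcommand{\Lev}{\operatorname{Lev}}

\title{\LARGE \bf On the Existence of Finite Mass Compactifications of Polynomial Systems via Uniformization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Given a compact initial set and a finite horizon, we determine which polynomial systems, in any dimension, can be compactified so that the dynamics stay polynomial and the weighted occupation measures have uniformly bounded mass. When auxiliary states are allowed, this is possible exactly when the flow is uniformizable: time is a holomorphic function, and the state a meromorphic function, of an artificial time and the initial condition. If the escape time is continuous on the initial set, this amounts to a condition on individual complex solutions, whose Riemann surfaces near each blow up must be discs with boundedly many sheets. Branch points may move and collide. For uniformizable flows and semialgebraic initial sets we obtain a convergent moment-sum-of-squares hierarchy for the peak magnitude. For almost every autonomous system of dimension and degree at least two, no escaping trajectory is uniformizable.
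\end{abstract}

\section{Introduction}

Upper bounds on the largest excursion of a polynomial system can be computed by convex optimization over auxiliary functions \cite{FG} or occupation measures \cite{MHS,LHPT}. The general convergence theorem for the resulting moment-sum-of-squares (moment-SOS) hierarchy \cite{Tacchi} needs polynomial data, compact supports and bounded masses.

These requirements compete when trajectories blow up. Compactifying the state space \cite{Matsue} makes the dynamics singular at infinity. A change of time restores polynomial dynamics, but the mass of the occupation measure is then the elapsed artificial time. For the Poincar\'e compactification with its standard time change, this is infinite along every escaping trajectory \cite[Prop.~3]{SK}. Sehnalov\'a \cite{S} found that for scalar autonomous systems one power of the singular weight cancels, and that this is exactly what is needed to bound the mass. She asked which other systems behave in this way.

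Changes of variables that regularize blow up have long been studied for integrable systems. For movable poles they were constructed by Okamoto \cite{Okamoto} for the Painlev\'e equations, by Adler and van Moerbeke \cite{AvM} for algebraically integrable systems, and by Chiba \cite{Chiba} for quasi-homogeneous systems. Hu and Yan \cite{HY} treat Laurent series with a full set of free parameters, and leave the degenerate ones open. Movable branch points, which occur for every scalar equation of degree at least three, are the subject of the weak Painlev\'e test \cite{RDG}. Kecker and Filipuk \cite{KF} regularize them for classes of second order equations by explicit blow ups. We are not aware of an earlier necessary and sufficient condition in the branched case.

\subsection{Contribution}
We give such a condition for all polynomial systems (Theorem~\ref{thm:main}). A finite mass compactification exists, possibly after adding auxiliary states, if and only if the flow is uniformizable. The variational equation supplies all the auxiliary states that are needed. When the escape time is continuous on the initial set, for instance for a single initial condition, the criterion concerns the topology of the Riemann surfaces of individual solutions. It assumes no regularity with respect to the initial condition and no nondegeneracy of the branch points. Algebraic singularities alone do not suffice: we exhibit a system whose solutions are all algebraic functions and which has no finite mass compactification.

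The main difficulty is to turn a local and transcendental parametrization into global algebraic coordinates. As in \cite{AvM}, the coordinates are polynomials with controlled poles along the solutions. We produce them by the $L^2$ method used in analytic proofs of the Kodaira embedding theorem. The new ingredient is the weight, a Toeplitz determinant formed from $r$ Taylor coefficients of the solution. Its curvature grows linearly in $r$, while its singularities, apart from an explicit factor, stay bounded.

Two consequences follow (Theorem~\ref{thm:typical}). For almost every escaping initial condition, finite mass is equivalent to a convergent Puiseux expansion. For almost every autonomous system of dimension and degree at least two, it never occurs at a blow up.

\subsection{Outline}
Section~\ref{sec:problem} states the criterion. Section~\ref{sec:unif} proves its necessity and its topological form, and Section~\ref{sec:construction} proves sufficiency. Section~\ref{sec:typical} treats typical trajectories and systems. Section~\ref{sec:sos} applies the result to the moment-SOS hierarchy, and Section~\ref{sec:examples} gives examples.

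\subsection{Notation}
We write $\mathcal O$ for holomorphic functions and $\C\{\cdot\}$ for convergent power series. Subscripts $\theta$ and $c$ on $t$ and $x$ denote partial derivatives. The Levi form of $\psi$ is $\Lev\psi(\eta)=\sum\partial_j\bar\partial_k\psi\,\eta_j\bar\eta_k$, and $\|\cdot\|_{\rm HS}$ is the Hilbert--Schmidt norm. Constants $C$ may change from line to line.

\section{Problem statement}\label{sec:problem}

Consider
\begin{equation}\label{eq:sys}
\dot x=f(t,x),\qquad x\in\R^n,
\end{equation}
with $f$ a real polynomial map. Let $\varphi(t;c)$ be the solution with $\varphi(0;c)=c$, and let $t_{\max}(c)$ be its escape time. Fix $T>0$ and a compact set $\mathcal X_0\subset\R^n$. A time $\tau$ is \emph{admissible} for $c\in\mathcal X_0$ if $0\le\tau\le T$ and $\tau<t_{\max}(c)$. Put $\xi=(t,x)$, $N=n+1$ and $L=\partial_t+f\cdot\nabla_x$.

\begin{definition}
A \emph{polynomial compactification} consists of an analytic semialgebraic embedding $\Psi:\R^N\to\R^M$, bounded on $[0,T]\times\R^n$, a polynomial vector field $H$ on $\R^M$, and polynomials $\hat t,w,z_1,\dots,z_n$ such that
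\begin{gather*}
\hat t\circ\Psi=t,\qquad w\circ\Psi>0,\qquad (z/w)\circ\Psi=x,\\
H\circ\Psi=\omega\,L\Psi,\qquad \omega:=(H\hat t)\circ\Psi>0.
\end{gather*}
The weighted occupation measure of a trajectory is the image of $dt/\omega$ under $\Psi$. The compactification has \emph{finite mass} if there is $C$ such that
\begin{equation}\label{eq:mass}
\int_0^\tau\frac{dt}{\omega(t,\varphi(t;c))}\le C
\end{equation}
for all $c\in\mathcal X_0$ and all admissible $\tau$.
\end{definition}

The construction of \cite{S}, in degree $d\geq2$, is the case $\Psi=(t,z,w)$, $\omega=w^{d-2}$.

An \emph{extension} of \eqref{eq:sys} is a polynomial system for $(x,x')$ whose first block is \eqref{eq:sys}. It has a fixed initial value $x'(0)$, and its solutions must exist for all admissible times. The \emph{variational extension} adds $\dot J=D_xf\,J$, $J(0)=I$.

\begin{definition}\label{def:unif}
The flow is \emph{uniformizable} if for each $x_0\in\mathcal X_0$ there are $\Theta>0$, a holomorphic function $t(\theta,c)$, real for real arguments, and a meromorphic map $x(\theta,c)$, both defined near $[0,\Theta]\times\{x_0\}$ in $\C\times\C^n$, with the following properties.

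(U1) We have $0\le t(0,x_0)<t_{\max}(x_0)$ and $t_\theta(0,x_0)>0$, and $x(\theta,c)=\varphi(t(\theta,c);c)$ near $(0,x_0)$.

(U2) For $c\in\mathcal X_0$ near $x_0$, each admissible $\tau\ge t(0,c)$ equals $t(\theta,c)$ for some $\theta\in[0,\Theta]$ such that $t_\theta(\cdot,c)>0$ on $[0,\theta]$.
\end{definition}

\begin{definition}
The escape from $x_0$ at time $t^*=t_{\max}(x_0)$ is of \emph{disc type} if there are $\varrho\in(0,t^*/3)$ and an integer $e_0$ such that the following holds for every complex $c$ near $x_0$. The germ of $\varphi(\cdot;c)$ at $t^*-2\varrho$ continues meromorphically to a simply connected branched covering $S_c$ of $\{|t-t^*|<3\varrho\}$ with at most $e_0$ sheets. All branch points and poles lie over $|t-t^*|\le\varrho$.
\end{definition}

\begin{theorem}\label{thm:main}
The following are equivalent.

(a) Some extension of \eqref{eq:sys} has a polynomial compactification with finite mass.

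(b) The variational extension has one.

(c) The flow is uniformizable.

\noindent They imply

(d) every escape from $\mathcal X_0$ at a time $t^*\le T$ is of disc type.

\noindent If $\min\{t_{\max},T\}$ is continuous on $\mathcal X_0$, then all four statements are equivalent.
\end{theorem}

Clearly (b) implies (a). The next two sections prove the other implications.

\section{Finite mass and uniformization}\label{sec:unif}

\begin{proposition}\label{prop:nec}
Statement (a) implies (c), and (c) implies (d).
\end{proposition}

\begin{proof}
Assume (a). Let $y(\theta,c)$ solve $dy/d\theta=H(y)$ with $y(0,c)=\Psi(0,c,x'(0))$. Let $\Theta(c)\le C$ be the supremum of the integrals \eqref{eq:mass}. Let $\Theta_0$ be its upper limit as $c\to x_0$ in $\mathcal X_0$, with $c=x_0$ allowed. On each compact subinterval of $[0,\Theta_0)$, the solution $y(\cdot,x_0)$ is a limit of solutions lying in one fixed compact set. It therefore exists on $[0,\Theta]$ for some $\Theta>\Theta_0$, and $y$ is holomorphic near $[0,\Theta]\times\{x_0\}$. Then $t=\hat t(y)$ and $x=z(y)/w(y)$ satisfy (U1) and (U2).

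Assume (c), and let $t^*=t_{\max}(x_0)\le T$. By (U2), $t(\cdot,x_0)$ increases to $t^*$ on an interval $[0,\theta^*]$. By (U1) and the identity theorem, the polar set of $x$ and the zero set of $t_\theta$ meet the line $c=x_0$ discretely. Take $\varrho$ small, and then $c$ close to $x_0$. The component of $\{|t(\cdot,c)-t^*|<3\varrho\}$ containing $\theta^*$ is a disc, and it serves as $S_c$.
\end{proof}

For the converse we use Levi's extension theorem \cite{Siu}. If a function is holomorphic near $\partial\Delta\times V$, where $\Delta$ is a disc and $V$ a ball, and extends meromorphically to $\Delta$ for each fixed $c\in V$, then it extends meromorphically to $\Delta\times V$.

\begin{proposition}
If $\min\{t_{\max},T\}$ is continuous on $\mathcal X_0$, then (d) implies (c).
\end{proposition}

\begin{proof}
If $t_{\max}(x_0)>T$, take $t=\theta$. Otherwise let $V$ be a small complex ball about $x_0$. Put $\Delta=\{|t-t^*|<2\varrho\}$ and $t_1=t^*-2\varrho$.

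\paragraph{Boundary values}
We may take $S_c$ to be the Riemann surface of the germ itself. Indeed, that surface is the image of the given one under a finite branched covering. Its fundamental group is therefore finite, and hence trivial because it is free. Since $S_c$ has one end, its $e(c)$ sheets are permuted cyclically along $\partial\Delta$.

The continuation of $\varphi(\cdot;c)$ along $e_0!$ turns of $\partial\Delta$ is holomorphic in $c\in V$. Let $e$ be the least number of turns after which all these solutions close up. Then $e(c)$ divides $e$, with equality outside a proper analytic subset $V'$. In the variable $\zeta=(t^*-t)^{1/e}$, taken positive at $t_1$, the solutions define a holomorphic map $X(\zeta,c)$ near $\{|\zeta|^e=2\varrho\}\times V$.

Apply Levi's theorem to the symmetric functions of the $e$ branches of each component. Their polar sets are finite over $V$. So there is a monic polynomial $b(t,c)$ in $t$, with holomorphic coefficients, such that $b\varphi$ has no poles on any $S_c$.

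\paragraph{A polynomial time change}
Consider polynomials $Q=\theta^e+O(\theta^{e-2})$ whose critical values have modulus less than $2\varrho$. The root $Q^{1/e}=\theta+O(1/\theta)$ is univalent near $\{|Q|\ge2\varrho\}$. Call $(c,Q)$ \emph{compatible} if
\[
b(t^*-Q(\theta),c)\,X(Q(\theta)^{1/e},c)
\]
extends holomorphically to $\{|Q|\le2\varrho\}$. This says that its integrals against $\theta^k\,d\theta$, $k\ge0$, along the boundary vanish. Compatible pairs thus form an analytic set.

Let $c\notin V'$. Glue the disc $\{|\zeta|^e\ge2\varrho\}\cup\{\infty\}$ to the part of $S_c$ over $\bar\Delta$. The result is a Riemann sphere, which has exactly one global coordinate of the form $\theta=\zeta+O(1/\zeta)$. In that coordinate $t^*-t$ is a polynomial $Q_c$, and $(c,Q_c)$ is compatible. Any compatible $Q$ yields such a coordinate, because the $e$ branches are distinct. Hence $Q_c$ is the only compatible polynomial.

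The critical values of $Q_c$ have modulus at most $\varrho$. This bounds its coefficients, by scaling and because $\theta^e$ is the only polynomial of this form with no nonzero critical value. So $c\mapsto Q_c$ is bounded and has an analytic graph over $V\setminus V'$. It is therefore holomorphic and extends to $V$. By uniqueness it is real for real $c$. With $t=t^*-Q_c(\theta)$, Cauchy's formula shows that $x=X(Q_c^{1/e},c)$ extends meromorphically in $(\theta,c)$ to a neighborhood of $\{|Q_c|\le2\varrho\}$.

\paragraph{Covering the trajectories}
Let $c\in\mathcal X_0$ be near $x_0$, and let $\tau\ge t_1$ be admissible. The continuity assumption gives $\tau<t^*+\varrho$. For $c'\notin V'$ near $c$, the solution $\varphi(\cdot;c')$ is holomorphic on a fixed neighborhood of $[t_1,\tau]$. So $t(\cdot,c')$ has an inverse branch there, starting at the point $\theta_1(c')$ over $t_1$ with $\zeta>0$. By Montel's theorem the same holds for $c$. This branch is real and decreasing, and stays in $\{|Q_c|\le2\varrho\}$. Replace $\theta$ by $\theta_1(c)-\theta$, and let $\Theta$ be the first positive parameter at which $|t(\Theta,x_0)-t^*|=2\varrho+\varepsilon$, for a small $\varepsilon>0$. Then (U1) and (U2) hold.
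\end{proof}

\section{Construction of the compactification}\label{sec:construction}

We now prove that (c) implies (b).

\subsection{Flow boxes at infinity}

\begin{definition}
A \emph{box} consists of a disc $\Delta$, a ball $B\subset\C^n$, a bounded open set $U\subset\C\times B$ with coordinates $u=(\theta,c)$, and a map $\Gamma=(t,x)$ on $U$. Here $t$ is holomorphic and $x$ is meromorphic with polar set $D$. We require:

(B1) The map $\pi=(t,c):U\to\Delta\times B$ is proper, of some degree $e$. The \emph{leaves} $U_c=\{\theta:(\theta,c)\in U\}$ are connected, and $x_\theta=t_\theta f(t,x)$.

(B2) The set $D\cup\{t_\theta=0\}$ lies over a compact subset of $\Delta$.

(B3) Over some $t_1\in\Delta$ outside that subset, the $e$ branches of $x$ are injective maps $B\to\C^n$ with disjoint images.
\end{definition}

Given a uniformization, put $J=x_c-f(t,x)t_c$. This is the meromorphic continuation of $\partial\varphi/\partial c$. By (U1), $x$ and $J$ are holomorphic, and $J$ is invertible, at all but isolated points of the line $c=x_0$.

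\begin{lemma}\label{lem:reduce}
Near each point of $[0,\Theta]\times\{x_0\}$ we have $(t,x,J)=\Gamma(\theta'(\theta,c),c,I)$, where $\theta'$ is holomorphic and $\Gamma$ is a box of the variational extension.
\end{lemma}

\begin{proof}
Center the coordinates at the given point. The ring $\mathcal O=\C\{\theta,c\}$ is finite over $\C\{t,c\}$. Let $\mathbb F$ be the field generated by $\C\{t,c\}$ and the components of $x$. Then $\mathcal A=\mathbb F\cap\mathcal O$ is a local analytic algebra of dimension $n+1$ with fraction field $\mathbb F$.

The normalized trace is an $\mathcal A$-linear retraction $\mathcal O\to\mathcal A$. Hence $\mathcal A/(c)$ is a subring and a direct summand of $\C\{\theta\}$. It is thus normal, and so a discrete valuation ring. Therefore $\mathcal A$ is regular, and $\mathcal A=\C\{\theta',c\}$ for some $\theta'$.

Use $\theta'$ as the new parameter. Taking first $\Delta$ and then $B$ small gives (B1) and (B2), with $J$ invertible over a point $t_1$. The branches $\varphi_1,\dots,\varphi_e$ of $x$ near $(t_1,x_0)$ are distinct, since $x$ generates $\mathbb F$. Number them so that one turn about the center of $\Delta$ sends $\varphi_i$ to $\varphi_{i+1}$.

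Suppose that $\varphi_i(t_1,\cdot)$ and $\varphi_j(t_1,\cdot)$ have the same value and derivative at $x_0$. Then $\varphi_j(t,c)=\varphi_i(t,g(c))$ for a germ $g$ tangent to the identity. Continuation gives $\varphi_{j+l}(t,c)=\varphi_{i+l}(t,g(c))$ for all $l$, so $g^e=\mathrm{id}$. A germ of finite order tangent to the identity is the identity, whence $i=j$. Thus $(t,x,JJ_0)$, with parameters $(c,J_0)$ near $(x_0,I)$, satisfies (B3).
\end{proof}

For the rest of this section, $x$, $f$, $n$, $N$ and $L$ refer to the variational extension.

\begin{lemma}\label{lem:box}
In a box, $\Gamma$ is an open embedding of $U\setminus D$ into $\C^N$, and $t_\theta\ne0$ on $U\setminus D$. Moreover, $|x(u)|\to\infty$ as $u$ tends to a point of $D$.
\end{lemma}

\begin{proof}
The map $\Gamma(\cdot,c):U_c\to\Delta\times\mathbb P^n$ is proper, and generically injective by (B3). It is therefore the normalization of an irreducible curve $Z_c$. The finite part of $Z_c$ is invariant under the nonsingular field $L$, hence smooth and transverse to the fibers of $t$. Over this part $\Gamma(\cdot,c)$ is an isomorphism and $t_\theta\ne0$. If $Z_c$ and $Z_{c'}$ share a finite point, they coincide, and (B3) gives $c=c'$. So $\Gamma$ is injective on $U\setminus D$, and hence an open embedding.

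Suppose that $u_k\to u\in U$ and $\Gamma(u_k)\to\xi\in\C^N$. The solutions through $\Gamma(u_k)$ exist on a fixed disc about $t(u)$ and lift to inverse branches of $t$ on their leaves. By Montel's theorem we obtain an inverse branch through $u$, along which $\Gamma$ is the solution through $\xi$. Thus $(t,c)$ are coordinates near $u$. Starting from a nearby point of this leaf outside $D$, holomorphic dependence on initial data shows that $x$ is holomorphic near $u$. So $u\notin D$.
\end{proof}

Fix finitely many boxes, and let $e_*$ be their largest degree. Let $(p_\alpha)$ be a finite family of polynomials in $\xi$ containing $1,t,x_1,\dots,x_n$. Let $\lambda$ be a local least common denominator of the $p_\alpha\circ\Gamma$. Its zero set is $D$. The holomorphic functions
\[
v_\alpha=\lambda\,(p_\alpha\circ\Gamma)
\]
vanish simultaneously only in codimension at least two. Put $\mathcal L=\lambda^{-1}\mathcal O_U$, and define the coherent sheaf
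\[
\mathcal Q=\pi_*\mathcal L\Big/\sum_\alpha\mathcal O_{\Delta\times B}\,(p_\alpha\circ\Gamma).
\]

\begin{lemma}\label{lem:family}
The family $(p_\alpha)$ can be chosen real, containing all monomials of degree at most $e_*$, and such that in each box $\mathcal Q$ is supported in $\pi(D)$ and vanishes along some disc $\Delta\times\{c_1\}$.
\end{lemma}

\begin{proof}
Let $\Bbbk\subset\R$ be the countable field generated by the coefficients of $f$. Avoiding countably many null sets, choose $c_1$ in each box with two properties. No nonzero polynomial over $\Bbbk$ vanishes identically along the leaf $U_{c_1}$. For every family over $\Bbbk$, this leaf misses the common zeros of the $v_\alpha$. Then $\Bbbk(\xi)$ is a field of meromorphic functions on $U_{c_1}$. It contains $dz/dy=Lz/Ly$ whenever it contains $z$ and a nonconstant $y$.

This field contains a local coordinate at each point $\theta_1$. Indeed, choose an element $y$, finite at $\theta_1$, for which the order $k$ of $y-y(\theta_1)$ is minimal. If $z$ is finite at $\theta_1$, then so is $dz/dy$, and inductively so is every $d^jz/dy^j$. Hence $z$ is a power series in $y-y(\theta_1)$. This applies to $t$ and to each $x_i$ or its reciprocal, so Lemma~\ref{lem:box} forces $k=1$.

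The field also separates points. If all its elements took the same values in $\mathbb P^1$ at $\theta_1$ and at $\theta_2\ne\theta_1$, these power series would agree at the two points. This again contradicts Lemma~\ref{lem:box}.

So finitely many fractions $a_i/b_i$ separate the points of $D\cap U_{c_1}$ and provide coordinates at them, in every box. Let $\Sigma$ consist of $1,t,x_1,\dots,x_n$ and all products $x^\gamma\prod_id_i$ with $d_i\in\{a_i,b_i\}$ and $|\gamma|\le k'$. By Lemma~\ref{lem:box}, $x$ has a pole at each point of $D\cap U_{c_1}$. For large $k'$, the highest pole order there is attained only by the products. The projective map defined by $\Sigma$ is then immersive at these points and separates them. The members $1,t,x_i$ embed the rest of the leaf and separate it from these points. Thus $\Sigma$ embeds $U_{c_1}$.

Let $(p_\alpha)$ consist of all products of $e_*$ members of $\Sigma$. A subscheme of length $e$ in projective space imposes independent conditions on forms of degree at least $e-1$. By Nakayama's lemma, $\mathcal Q$ vanishes at each point whose fiber under $\pi$ is embedded by $\Sigma$ without base points. This covers $\Delta\times\{c_1\}$ and, by Lemma~\ref{lem:box}, the complement of $\pi(D)$.
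\end{proof}

\subsection{A Toeplitz weight}

Fix this family. For an integer $r\ge1$ and $\varrho>0$, give $\C[s]/(s^r)$ the orthonormal basis $(s/\varrho)^i$, $0\le i<r$. Let $\mathcal V$ be the space of tuples $F=(F_\alpha)$ of polynomials of degree less than $r$, with the product norm. Define
\begin{gather*}
E(\xi)F=\sum_\alpha F_\alpha(s)\sum_{i\ge0}\frac{L^ip_\alpha(\xi)}{i!}s^i \bmod s^r,\\
\psi_{r,\varrho}(\xi)=\log\det\bigl(E(\xi)E(\xi)^*\bigr).
\end{gather*}
The matrix $E$ is polynomial in $\xi$, with real coefficients. By the Cauchy--Binet formula, $\psi_{r,\varrho}$ is plurisubharmonic on $\C^N$. The blocks of $E$ are triangular Toeplitz matrices with diagonals $p_\alpha(\xi)$. Minkowski's determinant inequality therefore gives the lower bound in
\begin{equation}\label{eq:growth}
r\log(1+|\xi|^2)\le\psi_{r,\varrho}(\xi)\le C_{r,\varrho}\log(2+|\xi|).
\end{equation}

In a box, for $u=(\theta,c)$, put $s(\sigma)=t(\theta+\sigma,c)-t(u)$ and
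\[
\widehat F(\sigma)=\sum_\alpha F_\alpha(s(\sigma))\,v_\alpha(\theta+\sigma,c).
\]
Let $\widehat E(u)F$ be the Taylor polynomial of $\widehat F$ of degree less than $r$. The matrix $\widehat E$ is holomorphic, also on $D$. Outside $D$ it is the product of a triangular matrix, with diagonal $\lambda(t_\theta/\varrho)^i$, $0\le i<r$, and $E\circ\Gamma$. In particular $\widehat E$ and $E\circ\Gamma$ have the same kernel there.

\begin{lemma}[Bounded singularities]\label{lem:sing}
Each point of $U$ has a neighborhood $W$ and a holomorphic function $R\not\equiv0$, both independent of $r$ and $\varrho$, such that on $W\setminus D$
\[
C_{r,\varrho}^{-1}|R|^2\le\bigl|\lambda^rt_\theta^{r(r-1)/2}\bigr|^2\exp(\psi_{r,\varrho}\circ\Gamma)\le C_{r,\varrho}.
\]
\end{lemma}

\begin{proof}
Up to a constant, the middle term is the sum of the squared moduli of the maximal minors of $\widehat E$. This gives the upper bound.

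By (B2) and Lemma~\ref{lem:family}, the support of $\mathcal Q$ is finite over $B$. Its direct image $\mathcal Q'$ on $B$ is thus coherent, and it vanishes at $c_1$. Locally on $B$, therefore, $\mathcal Q'$ has some number $k$ of generators and is annihilated by a function $R_0(c)\not\equiv0$.

Consider the map from $\mathcal L_u$ to $\mathcal O_u[\sigma]/(\sigma^r)$ that sends $g$ to $(\lambda g)(\theta+\sigma,c)$. It is linear over functions of $c$. Its image generates the target over $\mathcal O_u$, as one sees by taking $\lambda g=\theta^i$. It sends each $a(t,c)(p_\alpha\circ\Gamma)$ into the image of $\widehat E$, as one sees by expanding $a(t(u)+s,c)$ in $s$.

Since $\mathcal L_u$ is a direct summand of $(\pi_*\mathcal L)_{\pi(u)}$, the cokernel of $\widehat E$ at $u$ is generated by a homomorphic image of $\mathcal Q'_c$. For every $r$, it thus has $k$ generators and is annihilated by $R_0$. By Fitting's lemma \cite[Prop.~20.7]{Eisenbud}, $R=R_0^k$ lies in the ideal of maximal minors. The lower bound follows on relatively compact neighborhoods.
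\end{proof}

\begin{lemma}[Growing curvature]\label{lem:curv}
Each point $p\in U$ has a neighborhood $W$ and constants $\varrho,\kappa,A>0$ such that, for all large $r$, on $W\setminus D$
\[
\Lev(\psi_{r,\varrho}\circ\Gamma)\ge r\bigl(\kappa|dc|^2-A|dt|^2\bigr).
\]
\end{lemma}

\begin{proof}
Let a prime denote the derivative along a tangent vector $\eta$ at $u$. Write $E$ for $E\circ\Gamma$, and let $\Pi$ be the orthogonal projection onto $\ker E$. Differentiating the determinant gives
\[
\Lev(\psi_{r,\varrho}\circ\Gamma)(\eta)=\|\mathsf S\|_{\rm HS}^2,\qquad
\mathsf S=E^*(EE^*)^{-1}E'\Pi.
\]
Let $\mathsf M(u):\C^j\to\ker E$ be holomorphic in $u$, and let $\mathsf B:\mathcal V\to\C^j$ vanish on $\ker E$. Differentiating $E\mathsf M=0$ gives $\mathsf B\mathsf M'=-\mathsf B\mathsf S\mathsf M$. Hence
\begin{equation}\label{eq:trace}
|\operatorname{tr}\mathsf B\mathsf M'|\le\|\mathsf B\|_{\rm HS}\|\mathsf S\|_{\rm HS}\|\mathsf M\|.
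\end{equation}
We construct such maps with $j$ proportional to $r$.

\paragraph{Equations of the leaves}
Choose a basis of linear forms $\ell$ on $\C^n$, each separating the $e$ values of $x$ over $(t_1,c(p))$. Let $\varphi_i(t,c)$ be the branches of $x$, and put
\[
G(t,x,c)=b(t,c)\prod_{i=1}^e\ell\bigl(x-\varphi_i(t,c)\bigr).
\]
Here $b$ clears the denominators and vanishes only on $\pi(D)$. Expanding in monomials of $x$, we get $G=\sum G_\alpha(t,c)p_\alpha$ with holomorphic $G_\alpha$. The function $G(\cdot,\cdot,c)$ vanishes on the image of the leaf $U_c$. Set
\[
y(\sigma)=\lambda(\theta+\sigma,c)\,(t'\partial_tG+c'\cdot\partial_cG)(\Gamma(\theta+\sigma,c),c).
\]
This function is holomorphic in $(\sigma,u)$ and linear in $\pi'=(t',c')$.

Take $u=p$, $t'=0$ and $c'\ne0$. Over $t_1$, on the first branch, $c'\cdot\partial_cG$ is a nonzero multiple of $\ell(\partial_c\varphi_1\,c')$. By (B3) this is nonzero for some $\ell$. As the leaf is connected, the corresponding $y$ is not identically zero. Hence finitely many Taylor coefficients $y_\nu$ of the functions $y$ satisfy, for all $u$ near $p$,
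\begin{equation}\label{eq:coeff}
\sum|y_\nu|^2\ge\kappa_0|c'|^2-A_0|t'|^2,\qquad\kappa_0>0.
\end{equation}
Fix one of these coefficients and its function $G$. Let the columns of $\mathsf M$ be the tuples
\[
(s/\varrho)^i\,G_\alpha(t(u)+s,c)\bmod s^r,\qquad0\le i<j.
\]
They lie in $\ker E$. The map $\mathsf M$ is a bounded multiplication on the circle $|s|=\varrho$ followed by an orthogonal projection. So $\|\mathsf M\|\le C$, uniformly in $r$ and $j$.

\paragraph{Dual functionals}
Choose the coordinate $\theta$ so that $t=t(p)+\theta^{k}$ on the leaf of $p$. Take $\varrho$ small and $a=\varrho^{1/k}/5$. For $u$ near $p$ we have $|s|\le\varrho/2$ on $|\sigma|\le2a$, and $|s|\ge\varrho/\mu$ on $|\sigma|=a$, for a constant $\mu>1$. The curve $\{|s(\sigma)|=\varrho\}$ is close to a circle, and $|d\sigma/ds|$ is bounded on it. There is no zero of $s$ between this curve and $|\sigma|=a$.

Choose $\varepsilon>0$ with $\mu^\varepsilon\le\sqrt2$, and put $j=\lfloor\varepsilon r\rfloor$. Define the rows of $\mathsf B$ by
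\[
\mathsf B_iF=\frac1{2\pi\sqrt{-1}}\oint_{|\sigma|=a}(\widehat EF)(\sigma)\Bigl(\frac{\varrho}{s(\sigma)}\Bigr)^i\frac{d\sigma}{\sigma^{\nu+1}}.
\]
They vanish on $\ker E$. On $|\sigma|\le2a$ we have $|\widehat F|\le C\|F\|$. By Cauchy's estimates, replacing $\widehat EF$ by $\widehat F$ changes the integral by at most $C2^{-r/2}\|F\|$. After this replacement we move the contour to $|s|=\varrho$. There the Cauchy--Schwarz inequality bounds the integral by $C\|F\|$. Hence $\|\mathsf B\|_{\rm HS}\le C\sqrt j$.

The image under $\widehat E$ of column $i$ of $\mathsf M'$ is the Taylor polynomial of $(s/\varrho)^iy$. The same remainder estimate gives
\[
\operatorname{tr}\mathsf B\mathsf M'=j\bigl(y_\nu+O(2^{-r/2}|\pi'|)\bigr).
\]
By \eqref{eq:trace},
\[
j|y_\nu|^2\le C\|\mathsf S\|_{\rm HS}^2+Cj2^{-r}|\pi'|^2.
\]
Summing over the coefficients in \eqref{eq:coeff} proves the lemma.
\end{proof}

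\subsection{Algebraic coordinates}

We use H\"ormander's estimate in the following form \cite{Demailly,Blocki}. Let $\phi$ be plurisubharmonic on $\C^N$. Let $\alpha$ be a smooth $\bar\partial$-closed $(0,1)$-form with $|\alpha(\bar\eta)|^2\le\vartheta\Lev\phi(\eta)$ for all $\eta$, where $\vartheta\geq0$ is locally bounded. Then $\bar\partial v=\alpha$ has a solution with $\int|v|^2e^{-\phi}\le\int\vartheta e^{-\phi}$.

\begin{proposition}\label{prop:alg}
Let $\mathcal C$ be a compact subset of the disjoint union of the boxes. There are real polynomials $P_0,\dots,P_l$ in $\xi$, among them $1,t,x_1,\dots,x_n$, such that $[P_0:\dots:P_l]\circ\Gamma$ extends to a holomorphic immersion near $\mathcal C$.
\end{proposition}

\begin{proof}
The map $\pi$ is finite. We can therefore cover $\mathcal C$ by open sets $W_b'\Subset W_b$, $1\le b\le\beta$, and choose $\delta\in(0,1)$, with two properties. Lemmas~\ref{lem:sing} and~\ref{lem:curv} hold near the compact set $\overline{W_b}$, with radius $\varrho_b$. For $q\in W'_b$, the set $\{u\in W_b:|\pi(u)-\pi(q)|\le\delta\}$ is compact.

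Fix a smooth function $\chi_0:\C^N\to[0,1]$, supported in the ball of radius $\delta$ and equal to one on the ball of radius $\delta/2$. For $q\in W_b'$ define on $W_b$
\[
\chi=\chi_0(\pi-\pi(q)),\qquad\Lambda=(N+1)\chi\log|\pi-\pi(q)|^2.
\]
Then $\Lambda\le0$ and $\Lev\Lambda\ge-C_0|d\pi|^2$, with $C_0$ independent of $q$.

\paragraph{Choice of the weight}
For an integer $m$ put
\[
\Phi=\frac{2m}r\sum_{b=1}^\beta\psi_{r,\varrho_b}+mA'\log(1+|t|^2).
\]
Fix $A'$ large. By Lemma~\ref{lem:curv}, $\Lev(\Phi\circ\Gamma)\ge m\kappa'|d\pi|^2$ on each $W_b\setminus D$, with $\kappa'>0$ independent of $m$ and of large $r$. Fix $m>N$ with $m\kappa'\ge C_0+1$.

The function
\[
g=(\lambda^2t_\theta^{r-1})^{m\beta}\det D\Gamma
\]
is holomorphic and nonzero on $W_b\setminus D$. By Lemma~\ref{lem:sing},
\begin{equation}\label{eq:density}
C^{-1}|g|^2\le e^{-\Phi\circ\Gamma}|\det D\Gamma|^2\le C|g|^2|R|^{-4m\beta/r}.
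\end{equation}
Since $R$ does not depend on $r$, we can now fix $r$ so large that $|R|^{-4m\beta/r}$ is integrable on every $W_b$.

Let $\mathcal H$ be the space of entire functions $P$ with $\int|P|^2e^{-\Phi}<\infty$. By \eqref{eq:growth}, it consists of polynomials of bounded degree and contains $1,t,x_i$. It is invariant under conjugation, so these functions extend to a real basis $P_0,\dots,P_l$. For $P\in\mathcal H$, the function $g\,(P\circ\Gamma)$ is square integrable by \eqref{eq:density}. It therefore extends holomorphically across $D$. It remains to show that these extensions realize every $1$-jet at each $q\in W_b'$.

\paragraph{Prescribing a jet}
Let $a$ be an affine function of $u$. Transport $\chi a/g$ and $\Lambda$ to $\Gamma(W_b\setminus D)$, and extend them by zero to $\C^N$. By Lemma~\ref{lem:box}, $\Gamma(\operatorname{spt}\chi\setminus D)$ is closed in $\C^N$. Hence the first extension is smooth, and $\phi=\Phi+\Lambda$ is plurisubharmonic on $\C^N$. Moreover $\Lev\phi\ge|d\pi|^2$ on $\Gamma(W_b\setminus D)$.

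Because $\chi$ is a function of $\pi$, the form $\alpha=\bar\partial(\chi a/g)$ satisfies H\"ormander's hypothesis with $\vartheta=C|a/g|^2$ on the support of $d\chi$ and $\vartheta=0$ elsewhere. On that support $\Lambda$ is bounded, so $\int\vartheta e^{-\phi}<\infty$ by \eqref{eq:density}. Let $v$ be the resulting solution. Then $P=\chi a/g-v$ lies in $\mathcal H$.

Near $q$, the holomorphic function $a-g\,(P\circ\Gamma)=g\,(v\circ\Gamma)$ is square integrable against $e^{-\Lambda}\ge C^{-1}|u-q|^{-2N-2}$. It therefore vanishes to second order at $q$.
\end{proof}

\subsection{Proof that (c) implies (b)}

By compactness of $\mathcal X_0$, finitely many uniformizations cover all admissible trajectories. Lemma~\ref{lem:reduce} maps the relevant compact parameter sets into a compact subset $\mathcal C$ of finitely many boxes. Take $P=(P_0,\dots,P_l)$ from Proposition~\ref{prop:alg}.

The map $\xi\mapsto(t,[P(\xi)])$ embeds $\C^N$ as an open subset of its closure in $\C\times\mathbb P^l$. Normalize this closure, and resolve its singularities over $\R$ without changing the smooth locus \cite{Hironaka}. The result $Y$ is smooth and projective over the $t$-line. Near a point of $\mathcal C$, the immersion parametrizes a smooth branch of the closure. It therefore lifts to a local isomorphism into $Y$.

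Let $\mathcal T$ be the saturated rank one subsheaf of the tangent sheaf of $Y$ determined by $L$. It is a line bundle, because $Y$ is smooth. In the boxes $L=t_\theta^{-1}\partial_\theta$, so $\partial_\theta$ generates $\mathcal T$ near $\mathcal C$.

Removing the zero sets of sums of squares of homogeneous coordinates, we obtain an affine open set $Y^\circ\supset Y(\R)$ on which
\[
w=1\Big/\sum P_i^2,\qquad z=xw
\]
are regular. Choose real sections $a_i$ generating the dual of $\mathcal T$ on $Y^\circ$. The quadratic form $|\cdot|^2=\sum a_i^2$ is positive on real fibers. Remove from $Y^\circ$ the divisor on which it degenerates.

The unit vectors of $\mathcal T$ now form an unramified double cover $\widehat Y$ of $Y^\circ$. It is a smooth real affine variety, and $t$ is proper on $\widehat Y(\R)$. Each point of $\widehat Y$ determines a tangent vector to $Y^\circ$, and lifting these vectors defines a regular vector field on $\widehat Y$. After a closed embedding of $\widehat Y$ in affine space, this field is the restriction of a polynomial field $H$, and $t,w,z$ are restrictions of polynomials. Then
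\[
\Psi(\xi)=L(\xi)/|L(\xi)|,\qquad\omega=1/|L|
\]
is a polynomial compactification.

Finally, consider an admissible trajectory. Until time $t(0,c)$ it stays in a fixed compact subset of $\R^N$. Afterwards $dt/\omega=|t_\theta L|\,d\theta$ with $0\le\theta\le\Theta$. In a box, $t_\theta L=(\partial\theta'/\partial\theta)\,\partial_{\theta'}$ is a holomorphic section of the pullback of $\mathcal T$. Its norm is thus bounded on our compact sets of real parameters. This proves \eqref{eq:mass} and completes the proof of Theorem~\ref{thm:main}. \hfill$\blacksquare$

\section{Typical trajectories and typical systems}\label{sec:typical}

Say that an escaping trajectory \emph{has finite mass} if (a) holds for $\mathcal X_0=\{x_0\}$ and $T=t^*=t_{\max}(x_0)$. By Theorem~\ref{thm:main}, the trajectory and its variational matrix are then convergent Puiseux series. That is, they are meromorphic in $(t^*-t)^{1/e}$ for some $e$. Part (ii) below uses the classical argument on Kovalevskaya exponents \cite{Yoshida}.

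\begin{theorem}\label{thm:typical}
(i) For every system \eqref{eq:sys} and Lebesgue almost every $x_0$ with $t_{\max}(x_0)<\infty$, the trajectory has finite mass if and only if it is a convergent Puiseux series at its escape time.

(ii) Let $n,d\ge2$. For Lebesgue almost every autonomous $f$ of degree $d$, no escaping trajectory has finite mass.
\end{theorem}

\begin{proof}
(i) Suppose that $\varphi(\cdot;x_0)$ has a pole of order $k$ in $(t^*-t)^{1/e}$. Choose a small circle $\gamma$ with rational center and radius that surrounds $t^*$. Choose a complex ball $V\ni x_0$ with rational data such that the solutions from $V$ reach $\gamma$ along the real axis and continue $e$ times around it.

Let $Z$ be the set of pairs $(c,s)$, with $c\in V$ and $s$ inside $\gamma$, such that the solution closes up after $e$ turns and
\[
\oint\zeta^{k+j}\varphi(t;c)\,d\zeta=0\quad\text{for all }j\ge0,
\]
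where $\zeta=(s-t)^{1/e}$. This set is analytic. For its points, the solution is meromorphic in $\zeta$ inside $\gamma$, with no pole except at $\zeta=0$. In particular, $(x_0,t^*)$ is the only point of $Z$ over $x_0$.

If $Z$ has dimension $n$ at this point, then every $c$ near $x_0$ has some $s$ near $t^*$ with $(c,s)\in Z$. The escape is then of disc type, and Theorem~\ref{thm:main} applies. Otherwise $x_0$ lies in the projection of a component of dimension less than $n$. Such a projection meets $\R^n$ in a null set, and there are only countably many of them.

(ii) Let $f_d$ be the top degree part of $f$. For almost every $f$, it has no real zero except the origin. A trajectory with finite mass satisfies $x\sim b(t^*-t)^{-\rho}$ with $b\ne0$ and $\rho>0$. Comparing leading terms gives $\rho=1/(d-1)$ and $f_d(b)=\rho b$. Moreover,
\[
\frac d{dt}\log\det J=\operatorname{div}f=\frac{\operatorname{div}f_d(b)+o(1)}{t^*-t}.
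\]
Since $\det J$ is a Puiseux series, $\operatorname{div}f_d(b)$ is rational. For fixed $b\ne0$ and a fixed rational value, these are $n+1$ independent affine conditions on $f_d$, because $n\ge2$. As $b$ ranges over an $n$-dimensional set, the solutions $f_d$ fill a null set.
\end{proof}

\section{Convergence of the moment-SOS hierarchy}\label{sec:sos}

Let $p^*$ be the supremum of $h=|x|^2/(1+|x|^2)$ along admissible trajectories of \eqref{eq:sys}. Assume that the flow is uniformizable and that $\mathcal X_0$ is semialgebraic. With the compactification constructed above, put
\[
\mathcal K=\widehat Y(\R)\cap\{0\le t\le T\},\quad
\mathcal Y_0=\Psi(\{0\}\times\mathcal X_0\times\{I\}).
\]
Let $\mathcal G\subset\mathcal K\times[0,1]$ be the closure of the graph of $h$, and denote its last coordinate by $h$ as well. As in \cite{S}, consider
\begin{equation}\label{eq:lp}
\begin{aligned}
p_{\rm c}^*=\sup\ &\int h\,d\eta_T\\
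\text{s.t. }&\int H\phi\,d\nu=\int\phi\,d\eta_T-\int\phi\,d\eta_0,\\
&\mass(\eta_0)=1,\qquad\mass(\nu)\le C.
\end{aligned}
\end{equation}
Here $\eta_0,\nu,\eta_T$ are nonnegative measures on $\mathcal Y_0,\mathcal K,\mathcal G$, the function $\phi$ ranges over polynomials on $\mathcal K$, and $C$ is the constant in \eqref{eq:mass}. Each support is a finite union of compact basic semialgebraic sets \cite[Thm.~2.7.2]{BCR}. We use one measure for each piece and add ball constraints. Let $p_k$ be the value of the moment relaxation of order $k$.

\begin{theorem}
If the flow is uniformizable and $\mathcal X_0$ is semialgebraic, then $p_k\downarrow p_{\rm c}^*=p^*$.
\end{theorem}

\begin{proof}
By \eqref{eq:mass}, every admissible trajectory is feasible in \eqref{eq:lp}. Hence $p^*\le p_{\rm c}^*\le1$, and we may assume $p^*<1$. Then no trajectory escapes by time $T$. The solutions starting near $\mathcal X_0\times\{I\}$ fill an open tube in $\mathcal K$, with time and initial value as coordinates.

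Let $\phi$ be a smooth cutoff function of the initial value, with values in $[0,1]$ and equal to one exactly on $\mathcal X_0\times\{I\}$. Extend it by zero outside the tube. Then $H\phi=0$, and $C^1$ approximation by polynomials gives $\int\phi\,d\eta_T=1=\mass(\eta_T)$. So $\eta_T$ is carried by admissible trajectories, and $p_{\rm c}^*\le p^*$.

The data of \eqref{eq:lp} are polynomial, its supports are Archimedean and its masses are bounded. Convergence follows from \cite[Cor.~8]{Tacchi}.
\end{proof}

\section{Examples}\label{sec:examples}

\paragraph{Scalar systems}
For $\dot x=f(x)$ of degree $d\ge2$, the time remaining until escape is a holomorphic function of $\theta=1/x$ that vanishes to order $d-1$. Every escape is thus of disc type, with $d-1$ sheets. The derivative $t_\theta$ vanishes to order $d-2$, which is the exponent found in \cite{S}.

\paragraph{Colliding branch points}
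Consider $\dot x_1=x_2$, $\dot x_2=-2x_1x_2^3$, with $\mathcal X_0$ a small ball about $(-1,1)$. With $a=c_1^2-1/c_2$, the formulas
\[
x_1=c_1+\theta,\quad x_2=\frac1{x_1^2-a},\quad t=\frac{x_1^3-c_1^3}3-a\theta
\]
uniformize the flow for every $T$. Trajectories with $a>0$ escape at a square root branch point. At $a=0$ two such points merge into a cube root, and trajectories with $a<0$ do not escape. Theorem~\ref{thm:main} gives one mass bound across this transition.

\paragraph{Growth rates do not decide}
The system $\dot x_1=x_1^2$, $\dot x_2=ax_1x_2$ has the solutions
\[
x_1=c_1(1-c_1t)^{-1},\qquad x_2=c_2(1-c_1t)^{-a}.
\]
For all $a\in(0,1)$, the trajectory from $(1,1)$ satisfies $|x|\sim(1-t)^{-1}$. It has finite mass exactly when $a$ is rational.

\paragraph{Algebraic solutions do not suffice}
The nonzero solutions of $\dot x=(1-t)x^3$ are
\[
x=\pm\bigl((1-t)^2+c^{-2}-1\bigr)^{-1/2}.
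\]
For $c=1$ the solution has a simple pole at $t=1$. For nearby $c\ne1$ it has two branch points close to $1$, so its Riemann surface over a disc about $1$ is an annulus. The escape is not of disc type. Hence no polynomial compactification of any extension gives it finite mass. In particular, the exceptional set in Theorem~\ref{thm:typical}(i) can be nonempty.

\section{Conclusion}

The agreement of exponents observed in \cite{S} reflects the fact that scalar blow up can be uniformized. In every dimension, and with auxiliary states allowed, uniformizability is necessary and sufficient for a polynomial compactification with finite mass.

Our construction gives no bound on the degree of the compactification, and an effective version would be needed for computation. We also do not claim that finite mass is necessary for a hierarchy to converge. Theorem~\ref{thm:typical} shows that, for typical systems with blow up, a convergence proof cannot rest on a bound of the form \eqref{eq:mass}.

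\begin{thebibliography}{99}
\bibitem{FG} G. Fantuzzi and D. Goluskin, ``Bounding extreme events in nonlinear dynamics using convex optimization,'' \emph{SIAM J. Appl. Dyn. Syst.}, vol.~19, 2020.
\bibitem{MHS} J. Miller, D. Henrion and M. Sznaier, ``Peak estimation recovery and safety analysis,'' \emph{IEEE Control Syst. Lett.}, vol.~5, 2021.
\bibitem{LHPT} J. B. Lasserre, D. Henrion, C. Prieur and E. Tr\'elat, ``Nonlinear optimal control via occupation measures and LMI-relaxations,'' \emph{SIAM J. Control Optim.}, vol.~47, 2008.
\bibitem{Tacchi} M. Tacchi, ``Convergence of Lasserre's hierarchy: the general case,'' \emph{Optim. Lett.}, vol.~16, 2022.
\bibitem{Matsue} K. Matsue, ``On blow-up solutions of differential equations with Poincar\'e-type compactifications,'' \emph{SIAM J. Appl. Dyn. Syst.}, vol.~17, 2018.
\bibitem{SK} K. Sehnalov\'a and M. Korda, ``Bounding extreme events in dynamical systems over an infinite time horizon,'' arXiv:2609.30821, 2026.
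\bibitem{S} K. Sehnalov\'a, ``On the peak estimation of scalar polynomial systems via integrability,'' arXiv:2610.26132, 2026.
\bibitem{Okamoto} K. Okamoto, ``Sur les feuilletages associ\'es aux \'equations du second ordre \`a points critiques fixes de P. Painlev\'e,'' \emph{Japan. J. Math.}, vol.~5, 1979.
\bibitem{AvM} M. Adler and P. van Moerbeke, ``The complex geometry of the Kowalewski--Painlev\'e analysis,'' \emph{Invent. Math.}, vol.~97, 1989.
\bibitem{Chiba} H. Chiba, ``Kovalevskaya exponents and the space of initial conditions of a quasi-homogeneous vector field,'' arXiv:1407.1511, 2014.
\bibitem{HY} J. Hu and M. Yan, ``Painlev\'e test and the resolution of singularities for integrable equations,'' arXiv:1304.7982, 2013.
\bibitem{RDG} A. Ramani, B. Dorizzi and B. Grammaticos, ``Painlev\'e conjecture revisited,'' \emph{Phys. Rev. Lett.}, vol.~49, 1982.
\bibitem{KF} T. Kecker and G. Filipuk, ``Regularising transformations for complex differential equations with movable algebraic singularities,'' arXiv:2101.03432, 2021.
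\bibitem{Siu} Y.-T. Siu, \emph{Techniques of Extension of Analytic Objects}. Marcel Dekker, 1974.
\bibitem{Eisenbud} D. Eisenbud, \emph{Commutative Algebra with a View Toward Algebraic Geometry}. Springer, 1995.
\bibitem{Demailly} J.-P. Demailly, ``Estimations $L^2$ pour l'op\'erateur $\bar\partial$ d'un fibr\'e vectoriel holomorphe semi-positif au-dessus d'une vari\'et\'e k\"ahl\'erienne compl\`ete,'' \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, vol.~15, 1982.
\bibitem{Blocki} Z. B{\l}ocki, ``Cauchy--Riemann meet Monge--Amp\`ere,'' \emph{Bull. Math. Sci.}, vol.~4, 2014.
\bibitem{Hironaka} H. Hironaka, ``Resolution of singularities of an algebraic variety over a field of characteristic zero,'' \emph{Ann. of Math.}, vol.~79, 1964.
\bibitem{Yoshida} H. Yoshida, ``Necessary condition for the existence of algebraic first integrals,'' \emph{Celestial Mech.}, vol.~31, 1983.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
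\end{thebibliography}

\end{document}
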